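# THE PRICE OF CONTINUITY IN OSCILLATION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillation regularization, introduced by Gu, Zheng and Tomasi, restores a sampled function $f$ by minimizing

$$E(f,g)=\|f-g\|_1+\lambda\cdot\#\text{ local extrema of } g .$$

The minimizer jumps as $f$ varies, whereas the usual filters depend continuously on their input. We determine how closely a continuous map can approach the minimum of $E$, in the worst case over real-valued inputs with $L$ samples.

On long chains the best factor, allowing an additive $O(\lambda)$, is exactly 3. Total variation denoising with weight $\lambda$ attains it. On grids of any fixed dimension $d\ge2$, the least $\alpha$ for which a continuous map guarantees $\alpha(\min E+\lambda)$ is $\Theta(\sqrt L)$, and a persistence-type filter attains this order. If a continuous map on long chains may use $k+2s+1$ extrema and competes with the best fit having $k$, the sharp error factor is $2+k/(s+1)$.

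These three values are the same for every data term $\|f-g\|_p^p$ with $1\le p<\infty$. The lower bounds are topological and need no complexity assumption.

***Index Terms***— Oscillation, Regularization, Lower Bounds, Continuous Selection, Total Variation, Persistence

## 1. INTRODUCTION

Gu, Zheng and Tomasi [1] use the number of local extrema as a prior for denoising. They minimize the resulting energy on a chain and report better restorations than those of Gaussian, median, bilateral and total variation filtering. They ask how the method extends to higher dimensions. We study how much of their optimum can be kept by a method whose output varies continuously with its input.

Our domain is the grid $\Omega=\{1,\dots,n\}^d$, with $n\ge 2$ and $L=n^d$ samples. For $d=1$ it is a chain. Functions are real-valued, $\lambda>0$, and the data term is $\|f-g\|_p^p$ for a fixed $1\le p<\infty$. The case $p=1$ is that of [1].

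### 1.1. Literature Review

Best fits with a given number of monotone sections can be found by dynamic programming [2]. In two other norms, simple filters are known to be optimal. The taut string, which is closely tied to total variation denoising [3], minimizes the number of modes in a ball of the Kolmogorov norm [4, 5]. Persistence gives the fewest critical points within a uniform tolerance on surfaces [6]. Neither result compares the filter with the best $\ell_1$ fit. For terrains with heights confined to intervals, minimizing the number of extrema is NP-hard, even approximately [7].

Continuous near-best approximation is an established subject. Kainen, Kůrková and Vogt [8] give conditions under which it forces best approximations to be unique. Tsar'kov [9] characterizes the sets that admit it with arbitrarily small loss. We ask for the size of the loss when it cannot be small. To our knowledge, this has not been determined for the number of extrema. Our lower bounds follow DeVore, Howard and Micchelli [10] in applying a topological theorem to a finite-dimensional family of inputs. The work lies in finding the families that give sharp answers.

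### 1.2. A Topological Obstruction

Take $p=1$ and $f=(0,0,t,0,0)$. The optimum erases the spike for $0<t<\lambda$ and keeps all of it for $t>\lambda$. A continuous method must instead let the spike grow from nothing. Just after the spike appears, the method pays both for erasing almost all of it and for the extremum that remains.

Brouwer's theorem forces many such transitions to occur at the same input. On a chain this triples the energy. On a grid, the optimum can avoid all the transitions at almost no cost, and the ratio is unbounded.

### 1.3. Our Contributions

First, no continuous denoiser achieves a factor below 3 on all chains, whatever fixed multiple of $\lambda$ is added. For $p=1$, ordinary total variation denoising achieves 3 with an additive $2\lambda$. Second, we find the sharp trade-off on long chains between error and an odd number of extra extrema. Third, on grids of fixed dimension $d\ge2$, a constant factor requires an additive term of order $\lambda L$, which is what leaving the image unchanged already achieves. We determine the trade-off between factor and additive term, up to constants, for all factors up to order $\sqrt L$.

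The lower bounds apply to Gaussian, median and bilateral filters with fixed parameters, and to feed-forward networks of any size with continuous activations.

### 1.4. Organization

Section 2 gives the definitions and the three theorems. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 2. CONTINUOUS DENOISERS

Two samples are *neighbors* if they differ by one in a single coordinate. For $X\subseteq\Omega$, let $\partial X$ be the set of samples outside $X$ with a neighbor in $X$. Call $X$ *interior* if none of its samples has a coordinate equal to $1$ or $n$.

**Definition 1** (Local Extrema). *A plateau of $g$ is a maximal connected set on which $g$ is constant. An interior plateau $X$ is a local maximum if $g$ is smaller everywhere on $\partial X$, and a local minimum if $g$ is larger everywhere on $\partial X$. Their total number is $\mathrm{osc}(g)$.*

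For $d=1$ this agrees with [1]. For $d\ge2$ one may prefer to count plateaus at the border too, by reading "interior" as "different from $\Omega$". Our proof for grids holds under both conventions. Write

$$E(f,g)=\|f-g\|_p^p+\lambda\,\mathrm{osc}(g),\qquad \mathrm{opt}(f)=\inf_g E(f,g),\qquad e_k(f)=\inf_{\mathrm{osc}(h)\le k}\|f-h\|_p^p .$$

**Definition 2** (Denoiser). *A denoiser is a continuous map $D:\mathbb R^\Omega\to\mathbb R^\Omega$, which may depend on $\Omega$, $p$ and $\lambda$. For $\alpha\ge1$ and $\beta\ge0$, it is an $(\alpha,\beta)$-denoiser if*

$$E(f,Df)\le\alpha\,\mathrm{opt}(f)+\beta\lambda\quad\text{for all } f .$$

**Theorem 1** (Chains). *Let $d=1$.*

*(a) For every $\alpha<3$ and $\beta\ge 0$, there is no $(\alpha,\beta)$-denoiser once $L$ is large enough.*

*(b) For $p=1$ and every $L$, total variation denoising with weight $\lambda$ is a $(3,2)$-denoiser.*

*(c) For every $p$, $L$ and $\varepsilon>0$, there is a $(3+\varepsilon,6)$-denoiser.*

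**Theorem 2** (Chains with a Budget). *Let $d=1$ and let $k,s\ge0$ be integers. Consider denoisers such that, for all $f$,*

$$\mathrm{osc}(Df)\le k+2s+1\quad\text{and}\quad\|f-Df\|_p^p\le\gamma\,e_k(f).$$

*If $\gamma>2+k/(s+1)$, one exists for every $L$. If $\gamma<2+k/(s+1)$, none exists once $L$ is large enough.*

**Theorem 3** (Grids). *Let $d\ge2$.*

*(a) Every $(\alpha,\beta)$-denoiser satisfies $\alpha(\alpha+\beta)\ge L/(16\cdot24^d)$.*

*(b) For every $\alpha\ge1$ there is an $(\alpha,\beta)$-denoiser with $\beta=4^p(2d+1)L/\alpha$.*

Thus, for fixed $d\ge 2$ and $p$, the best guarantee of the form $\alpha(\mathrm{opt}(f)+\lambda)$ has $\alpha=\Theta(\sqrt L)$. For $\alpha$ below a small multiple of $\sqrt L$, the best additive term is $\Theta(\lambda L/\alpha)$.

We use three elementary facts. Let $\mathrm{var}(x)$ be the number of sign changes among the nonzero entries of a sequence $x$. A *zigzag* of a function is an increasing sequence of positions along which its values strictly rise and fall in alternation.

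**(F1)** On a chain, $\mathrm{osc}(g)$ is the number of sign changes among the nonzero differences $g[l+1]-g[l]$. For $r\ge3$, it is at least $r-2$ exactly when $g$ has a zigzag of $r$ points. We use the same count for step functions on an interval.

**(F2)** Replacing consecutive blocks by their means does not increase this count. Indeed, given a zigzag of the means, choose a value at least the mean in each high block and at most the mean in each low block.

**(F3)** In any dimension, an interior set $X$ with $\max_X g>\max_{\partial X}g$ contains a local maximum, namely the plateau through a highest point of $X$. The same holds for minima.

## 3. THE ALGORITHMS

In this section $h$ is an arbitrary competitor and $e=\|f-h\|_p^p$.

### 3.1. Chains: Total Variation

We prove Theorem 1(b). Let $p=1$ and

$$Rf=\arg\min_g\Big\{\tfrac12\|f-g\|_2^2+\lambda\sum_{l=1}^{L-1}|g[l+1]-g[l]|\Big\}.$$

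By the subgradient condition, $g=Rf$ exactly when there are $z_0,\dots,z_L\in[-\lambda,\lambda]$ with $z_0=z_L=0$ such that

$$g[l]-f[l]=z_l-z_{l-1},\qquad z_l=\lambda\,\mathrm{sign}(g[l+1]-g[l])\ \text{ whenever } g[l+1]\ne g[l]. \tag{1}$$

The map $R$ is nonexpansive in $\ell_1$, and hence continuous. This is a known property of total variation (compare [11]), and the proof is short. Let $(f,g,z)$ and $(f',g',z')$ satisfy (1), and put $\sigma_l=\mathrm{sign}(g[l]-g'[l])$. Summation by parts gives

$$\|g-g'\|_1=\sum_{l=1}^L\sigma_l(f[l]-f'[l])-\sum_{l=1}^{L-1}(z_l-z'_l)(\sigma_{l+1}-\sigma_l).$$

If $\sigma_{l+1}>\sigma_l$, then $g[l+1]-g[l]>g'[l+1]-g'[l]$, so $z_l\ge z'_l$. The opposite case is symmetric. The last sum is therefore nonnegative, and $\|g-g'\|_1\le\|f-f'\|_1$.

**Lemma 1.** *For all $f$ and $h$,*

$$\|f-Rf\|_1\le2e+2\lambda(\mathrm{osc}(h)+1),\qquad \mathrm{osc}(Rf)\le\mathrm{osc}(h)+e/\lambda .$$

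*Proof.* Choose $\zeta_1,\dots,\zeta_{L-1}\in\{\pm\lambda\}$ that agree in sign with the nonzero differences of $h$ and have $\mathrm{osc}(h)$ sign changes. Put $\zeta_0=\zeta_L=0$ and $h'[l]=h[l]-\zeta_l+\zeta_{l-1}$. Then $Rh'=h$ by (1), and $\|h-h'\|_1=2\lambda(\mathrm{osc}(h)+1)$. The first bound follows from

$$\|f-Rf\|_1\le e+\|Rh'-Rf\|_1\le e+\|h'-f\|_1\le 2e+\|h-h'\|_1 .$$

For the second, let $g=Rf$ have $m\ge1$ extrema. List them in order, together with the two end plateaus. These $m+2$ plateaus are alternately high and low. By (1), the sum of $f-g$ over a high plateau is $2\lambda$, or $\lambda$ for an end plateau. Over a low plateau the signs are reversed.

Call a high plateau *missed* if $h<g$ throughout it, and a low plateau *missed* if $h>g$ throughout it. A missed plateau contributes at least $2\lambda$ to $e$, or at least $\lambda$ if it is an end plateau. If $b_1$ end plateaus and $b_2$ others are missed, then $b_1+2b_2\le e/\lambda$.

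Delete the missed end plateaus from the list. Then delete the remaining missed plateaus one at a time. Whenever the deleted plateau has two neighbors in the current list, also delete the less extreme neighbor: the lower of two high plateaus, or the higher of two low ones. The levels in the list continue to form a zigzag with the original high and low labels.

At least $m+2-b_1-2b_2$ plateaus remain, and none is missed. Choose a point with $h\ge g$ in each high one and a point with $h\le g$ in each low one. These points form a zigzag of $h$, so $\mathrm{osc}(h)\ge m-e/\lambda$. ∎

The two bounds give $E(f,Rf)\le3E(f,h)+2\lambda$ for every $h$. This is Theorem 1(b).

### 3.2. Chains: Sections of Equal Cost

For general $p$, we extend a monotone section until its cost reaches a threshold, and then reverse direction. Balancing errors in this way is classical in free-knot approximation [12]. To obtain a continuous map, we allow a section to end inside a sample.

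**Lemma 2.** *For each $\theta>0$ there is a continuous map $G:\mathbb R^L\times(0,\infty)\to\mathbb R^L$ with the following property. For all $f,h,\tau$, with $K=\mathrm{osc}(h)+1+2\lfloor e/\tau\rfloor$,*

$$\mathrm{osc}(G(f,\tau))\le K,\qquad\|f-G(f,\tau)\|_p^p\le(1+2\theta)\,\tau\,(K+1).$$

*Proof.* Regard a vector as a step function whose $l$-th value is taken on the cell $(l-1,l]$. For $0\le a\le b$, let $\omega_l(a,b)$ be the length of $[a,b]\cap[l-1,l]$. Define

$$T^{\pm}(a,b)=\min_u\sum_{l=1}^L\omega_l(a,b)\,|f[l]-u[l]|^p, \tag{2}$$

where $u$ is nondecreasing for $+$ and nonincreasing for $-$. Clipping shows that we may require $\|u\|_\infty\le\|f\|_\infty$. Hence $T^\pm$ is continuous in $(f,a,b)$. It is nondecreasing in $b$ and vanishes at $b=a$.

Add the term $\theta\tau\|u\|_2^2/(L(1+\|f\|_\infty^2))$ to the sum in (2), and let $u^\pm(a,b)$ be the resulting minimizer. The objective is now strictly convex and locally uniformly coercive, so $u^\pm(a,b)$ is continuous in $(f,\tau,a,b)$. Its cost in (2) is at most $T^\pm(a,b)+\theta\tau$.

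Put $t_0=0$ and $\sigma_j=(-1)^j$. Let $t_{j+1}$ be the solution $b>t_j$ of

$$T^{\sigma_j}(t_j,b)+\theta\tau\,(b-t_j)/L=(1+\theta)\tau .$$

The left side increases strictly from $0$ to $\infty$. So the solution is unique, and every $t_j$ is continuous in $(f,\tau)$.

Suppose $t_N<L$. For each $j<N$, the section $(t_j,t_{j+1})$ has $T^{\sigma_j}\ge\tau$. If $h$ has no jump of sign $-\sigma_j$ inside this section, then $h$ is monotone there in direction $\sigma_j$, and the section contributes at least $\tau$ to $e$. At most $\lfloor e/\tau\rfloor$ sections are of this kind. Each of the others contains a jump of sign $-\sigma_j$. Deleting a term from a sign sequence removes at most two sign changes, so

$$\mathrm{osc}(h)\ge N-1-2\lfloor e/\tau\rfloor .$$

Thus $N\le K$. The choice $h=f$ shows that always $N\le L$.

Let $U$ be the step function on $(0,L]$ that equals $u^{\sigma_j}(t_j,t_{j+1})$ on $(t_j,t_{j+1}]$. Let $G(f,\tau)$ be its vector of cell means:

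$$G(f,\tau)[l]=\sum_{j=0}^{L}\omega_l(t_j,t_{j+1})\,u^{\sigma_j}(t_j,t_{j+1})[l].$$

This is continuous in $(f,\tau)$. The function $U$ has at most $K+1$ monotone pieces, of alternating directions. A jump between two pieces agrees in sign with one of them, so the jumps of $U$ change sign at most $K$ times. Fact (F2) gives the first bound. Each piece costs at most $(1+2\theta)\tau$, and Jensen's inequality gives the second. ∎

*Proof of Theorem 1(c).* Take $Df=G(f,2\lambda)$. Then $\lambda K\le E(f,h)+\lambda$, and so

$$E(f,Df)\le(3+4\theta)E(f,h)+(5+8\theta)\lambda .$$

Choose $\theta\le\min\{\varepsilon/4,1/8\}$. ∎

*Proof of the upper bound in Theorem 2.* The function $e_k$ is continuous, being a power of the distance to a set. If $e_k(f)>0$, put $Df=G(f,\tau)$ with $\tau=(1+\theta)e_k(f)/(s+1)$. Some $h$ with $\mathrm{osc}(h)\le k$ has $e<(s+1)\tau$, so $K\le k+2s+1$ and

$$\|f-Df\|_p^p\le(1+\theta)(1+2\theta)\,\frac{k+2s+2}{s+1}\,e_k(f).$$

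If $e_k(f)=0$, put $Df=f$. Here $\mathrm{osc}(f)\le k$, because zigzags survive small perturbations. The displayed bound gives continuity at these points. Finally, take $\theta$ small. ∎

### 3.3. Grids: Removing Shallow Extrema

We prove Theorem 3(b). For $\varepsilon>0$ define

$$S_\varepsilon f[v]=\max_{v=v_0,\dots,v_r}\ \min\{f[v_0],\dots,f[v_r],\,f[v_r]-\varepsilon\},$$

where the maximum is over paths starting at $v$, including the path with $r=0$. This is the grayscale reconstruction of $f-\varepsilon$ under $f$ [13], which removes maxima of small persistence. The operator is continuous, and for neighbors $u,v$,

$$f-\varepsilon\le S_\varepsilon f\le f,\qquad S_\varepsilon f[v]\ge\min\{f[v],S_\varepsilon f[u]\}. \tag{3}$$

Call an interior set $X$ an *$\varepsilon$-peak* of $f$ if some $u\in X$ has $f[u]\ge f[v]+\varepsilon$ for all $v\in\partial X$.

**Lemma 3.** *Each local minimum of $S_\varepsilon f$ contains a local minimum of $f$. Each local maximum of $S_\varepsilon f$ is an $\varepsilon$-peak of $f$.*

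*Proof.* By (3), neighbors with $f[u]\le f[v]$ have $S_\varepsilon f[u]\le S_\varepsilon f[v]$. Hence each plateau of $f$ lies in a plateau of $S_\varepsilon f$, and a strict inequality between neighbors in $S_\varepsilon f$ also holds in $f$. In a local minimum of $S_\varepsilon f$, a lowest plateau of $f$ is therefore a local minimum of $f$.

Now let $X$ be a local maximum of $S_\varepsilon f$, at level $t$. By (3), $f<t$ on $\partial X$. An optimal path from a point of $X$ has $f\ge t$ throughout, so it stays in $X$. At its endpoint, $f\ge t+\varepsilon$. ∎

Put $Df=-S_{2\varepsilon}(-S_\varepsilon f)$, so that $\|f-Df\|_\infty\le2\varepsilon$. By Lemma 3, $Df$ has no more local maxima than $S_\varepsilon f$, whose local maxima are disjoint $\varepsilon$-peaks of $f$. The local minima of $Df$ are disjoint $2\varepsilon$-peaks of $-S_\varepsilon f$. By (3), they are $\varepsilon$-peaks of $-f$.

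Let $X$ be an $\varepsilon$-peak of $f$, with $u$ as in the definition. By (F3), either $X$ contains a local maximum of $h$, or $h[v]\ge h[u]$ for some $v\in\partial X$. In the second case,

$$|f[u]-h[u]|^p+|f[v]-h[v]|^p\ge2(\varepsilon/2)^p .$$

A sample belongs to $X\cup\partial X$ for at most $2d+1$ disjoint sets $X$. Applying the same argument to $-f$ and $-h$, and adding, we obtain

$$\mathrm{osc}(Df)\le\mathrm{osc}(h)+(2d+1)(2/\varepsilon)^p\,e .$$

Choose $\varepsilon$ with $\lambda(2d+1)(2/\varepsilon)^p=\alpha$. Then

$$E(f,Df)\le\alpha E(f,h)+(2\varepsilon)^pL=\alpha E(f,h)+4^p(2d+1)L\lambda/\alpha .$$

This proves Theorem 3(b).

## 4. THE LOWER BOUNDS

All three lower bounds use the following consequence of Brouwer's theorem.

**Lemma 4.** *Let $B$ be the closed ball of radius $\rho$ about $0$ in a norm on $\mathbb R^m$, and let $y\in\mathbb R^m$. If $\Phi:B\to\mathbb R^m$ is continuous and $\|x-\Phi(x)\|\le\rho-\|y\|$ on $B$, then $\Phi(x)=y$ for some $x\in B$.*

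*Proof.* The map $x\mapsto x-\Phi(x)+y$ sends $B$ into itself, so it has a fixed point. ∎

### 4.1. Chains

#### 4.1.1. A Family of Step Functions

We use step functions whose plateaus grow geometrically in length. Flattening a jump then has a cost that is almost independent of the other jumps.

**Lemma 5.** *Let $m\ge1$ and $q\ge2$ be integers and let $L\ge2q^m$. Put $\eta=q^{-1/p}$ and $\kappa=\big(\frac{1+\eta}{1-\eta}\big)^p$. There are linear maps $J:\mathbb R^m\to\mathbb R^L$ and $A:\mathbb R^L\to\mathbb R^m$ such that $AJ$ is the identity and*

$$\|Jx\|_p^p\le\kappa\|x\|_p^p,\qquad\|Ag\|_p\le\|g\|_p,\qquad\mathrm{osc}(Jx)=\mathrm{var}(x),\qquad\mathrm{var}(Ag)\le\mathrm{osc}(g).$$

*Proof.* Split the chain into consecutive blocks of lengths $w_j=q^{j-1}$ for $1\le j\le m$, followed by one block of length $w_{m+1}\ge q^m$. Let $\bar g_j$ be the mean of $g$ on block $j$. Define

$$(Ag)_j=\frac{w_j^{1/p}(\bar g_{j+1}-\bar g_j)}{1+\eta},\qquad Jx=-(1+\eta)\sum_{j=i}^{m}w_j^{-1/p}x_j\ \text{ on block } i .$$

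Then $AJx=x$, and the two claims on sign changes follow from (F1) and (F2).

The function $Jx$ vanishes on the last block. For $i\le m$, its value on block $i$, multiplied by $w_i^{1/p}$, is $-(1+\eta)\sum_{t=0}^{m-i}\eta^tx_{i+t}$. The triangle inequality gives the bound on $J$.

The numbers $b_j=w_j^{1/p}\bar g_j$ satisfy $\|b\|_p\le\|g\|_p$ by Jensen's inequality. Since $|(Ag)_j|\le(|b_j|+\eta|b_{j+1}|)/(1+\eta)$, the bound on $A$ follows. ∎

Note that $\kappa\to1$ as $q\to\infty$. Given a denoiser $D$, put $\Phi=A\circ D\circ J$. Then

$$\|x-\Phi(x)\|_p\le\|Jx-DJx\|_p,\qquad\mathrm{var}(\Phi(x))\le\mathrm{osc}(DJx). \tag{4}$$

Write $y_\delta=(\delta,-\delta,\delta,\dots)\in\mathbb R^m$ for $\delta>0$. This vector has $m-1$ sign changes.

#### 4.1.2. Proof of Theorem 1(a)

Let $D$ be an $(\alpha,\beta)$-denoiser and take $m>\beta+1$. One competitor for the input $Jx$ is $Jx$ itself. A monotone competitor is obtained by zeroing either the positive or the negative entries of $x$, whichever costs less. Hence

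$$\mathrm{opt}(Jx)\le\min\Big\{\lambda(m-1),\ \frac\kappa2\|x\|_p^p\Big\}. \tag{5}$$

By (4) and (5), $\|x-\Phi(x)\|_p$ is bounded by a constant $C$ on all of $\mathbb R^m$. For small $\delta$, Lemma 4 gives an $x$ with $\|x\|_p\le C+1$ and $\Phi(x)=y_\delta$. Put $t=\mathrm{opt}(Jx)$. As $\delta\to0$, (4) and (5) give

$$\alpha t+\beta\lambda\ \ge\ E(Jx,DJx)\ \ge\ \|x-y_\delta\|_p^p+\lambda(m-1)\ \ge\ \frac{2t}{\kappa}+\lambda(m-1)-o(1).$$

Thus $(\alpha-2/\kappa)\,t\ge\lambda(m-1-\beta)-o(1)$, which is positive for small $\delta$. Since $0\le t\le\lambda(m-1)$, we conclude that

$$\alpha\ \ge\ 1+\frac2\kappa-\frac{\beta}{m-1}. \tag{6}$$

The right side tends to 3 as $m,q\to\infty$. ∎

For $p=1$ and fixed $\beta$, taking $q=m$ in (6) gives $\alpha\ge3-O(\log\log L/\log L)$.

#### 4.1.3. Proof of the Lower Bound in Theorem 2

Put $m=k+2s+3$ and $\gamma_0=(k+2s+2)/(s+1)$. We first show that every $x\in\mathbb R^m$ has an approximation $x'$ with

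$$\mathrm{var}(x')\le k,\qquad\|x-x'\|_p^p\le\|x\|_p^p/\gamma_0 . \tag{7}$$

Split the nonzero entries of $x$ into maximal runs of equal sign, numbered $1,\dots,r$. If $r\le k+1$, take $x'=x$. Otherwise, one of $r-1$ and $r$ has the form $r'=k+2j$ with $1\le j\le s+1$.

Given a residue $c$ modulo $r'$, zero all runs whose numbers are congruent to one of $c,c+2,\dots,c+2j-2$. No two zeroed runs are adjacent, and the two neighbors of a zeroed run have the same sign. So a sign change remains only at a pair of runs $(i,i+1)$ in which neither is zeroed. The indices $i=1,\dots,r-1$ are distinct modulo $r'$, and the $2j$ residues $c-1,\dots,c+2j-2$ are excluded. At most $k$ sign changes remain.

Averaged over $c$, the zeroed entries carry a fraction $j/(k+2j)\le1/\gamma_0$ of $\|x\|_p^p$. This proves (7).

Now let $D$ satisfy the conditions of Theorem 2 with $\gamma<\gamma_0$, and choose $q$ so that $\gamma\kappa<\gamma_0$. By (4), (7) and Lemma 5,

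$$\|x-\Phi(x)\|_p^p\le\gamma\,e_k(Jx)\le\frac{\gamma\kappa}{\gamma_0}\|x\|_p^p .$$

For small $\delta$, Lemma 4 on the unit ball gives an $x$ with $\Phi(x)=y_\delta$. Then $\mathrm{osc}(DJx)\ge m-1=k+2s+2$, a contradiction. ∎

### 4.2. Grids

We prove Theorem 3(a). The input consists of many tiles. Each has a large, slightly raised region and a large, slightly lowered region, which share two outlets. One outlet must lead up and the other down. Changing a few samples always arranges this, but a continuous denoiser can be forced to make the two outlets level.

#### 4.2.1. The Tiles

Let $D$ be an $(\alpha,\beta)$-denoiser, and put

$$r=\lceil(4\alpha)^{1/d}\rceil,\qquad t=\Big\lfloor\frac{n-2}{2r+3}\Big\rfloor,\qquad m=t^d .$$

We will show that

$$m\le4\alpha+2\beta . \tag{8}$$

This suffices. We have $n\le(t+1)(2r+3)+1\le6r(t+1)$ and $r\le2(4\alpha)^{1/d}$, while (8) gives $t+1\le2(4\alpha+2\beta)^{1/d}$. Hence $L=n^d\le16\cdot24^d\alpha(\alpha+\beta)$.

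Assume $m\ge1$. Divide the cube $\{2,\dots,t(2r+3)+1\}^d$ into $m$ tiles of side $2r+3$. In each tile use centered coordinates $(y,z)\in\mathbb Z^{d-1}\times\mathbb Z$, and let $\mathbf e$ be the first unit vector of $\mathbb Z^{d-1}$. The *outlets* are $u=(0,0)$ and $v=(\mathbf e,0)$. Let

$$P=\{(y,z):\|y\|_\infty\le r,\ -r\le z\le-2\}\cup\{(0,-1),(\mathbf e,-1)\},$$

and let $Q$ be its mirror image in the layer $z=0$. Both sets are connected and interior, and each has size

$$w=2+(r-1)(2r+1)^{d-1}\ge r^d\ge4\alpha .$$

Define positive numbers $a\le C$ by

$$2wa^p=\lambda,\qquad C^p=\alpha\lambda(2m/w+2)+\beta\lambda .$$

For $x\in[-C,C]^m$, define $f_x$ on tile $j$ as follows (Figure 1).

- It equals $a$ on $P$ and $-a$ on $Q$.
- It equals $x_j$ at $u$ and at $(-\mathbf e,0)$, and $-x_j$ at $v$ and at $(2\mathbf e,0)$.
- It equals $2C\,\mathrm{sign}(z)$ at all other samples.

Outside the tiles, $f_x=2C$ on the face of $\Omega$ where the first coordinate is $1$, and $f_x=-2C$ elsewhere.

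```
 +   +   +   +   +   +   +
 +   Q   Q   Q   Q   Q   +
 +   +   +   Q   Q   +   +
 0   0   x   x  -x  -x   0
 -   -   -   P   P   -   -
 -   P   P   P   P   P   -
 -   -   -   -   -   -   -
```

**Fig. 1.** A tile for $d=2$ and $r=2$. The signs stand for the levels $\pm2C$. The outlets are the two samples between $P$ and $Q$.

**Lemma 6.** *For every $x\in[-C,C]^m$, $\mathrm{opt}(f_x)\le\lambda(2m/w+2)$.*

*Proof.* Move each $x_j$ with $|x_j|<a$ to a nearest point of $\{\pm a\}$, obtaining $x'$. Then $\|f_x-f_{x'}\|_p^p\le4ma^p=2m\lambda/w$. It remains to show that $\mathrm{osc}(f_{x'})\le2$.

Within a tile, every sample at level $2C$ is joined at that level to the top layer. A sample in layer $z=1$ first moves along the first axis, away from $Q$, to the side of the tile. A sample on the side moves straight up. The top layers continue along the first axis to the face at level $2C$. Similarly, the samples at level $-2C$ are joined, through the bottom layers or outside the tiles, to the opposite face of $\Omega$. So the levels $\pm2C$ form one plateau each.

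Consider a plateau that meets the layer $z=0$ of a tile. Each outlet has the same value as its outer neighbor along the first axis, so the plateau contains a sample of that layer which is not an outlet. This sample has neighbors at both $2C$ and $-2C$. The plateau is therefore not an extremum.

Any other plateau is a whole set $P$ or $Q$, in a tile with $|x'_j|>a$. It is adjacent to both outlets, of which one is higher and one is lower. ∎

#### 4.2.2. Leveling All Outlets at Once

By Lemma 6,

$$E(f_x,Df_x)\le C^p,\qquad\text{and hence}\qquad\|f_x-Df_x\|_\infty\le C . \tag{9}$$

Let $u_j,v_j$ be the outlets of tile $j$, and define

$$\Phi(x)_j=\tfrac12\big(Df_x[u_j]-Df_x[v_j]\big).$$

By (9), $\|x-\Phi(x)\|_\infty\le C$ on $[-C,C]^m$. Lemma 4 gives an $x$ with $\Phi(x)=0$. Put $g=Df_x$.

Fix a tile, and let $c$ be the common value of $g$ at its outlets. The values of $f_x$ at the outlets sum to zero, so $|c|\le C$. Every other sample of $\partial P$ has $f_x=-2C$, and hence $g\le-C$. It follows that $g\le c$ on $\partial P$. Likewise $g\ge c$ on $\partial Q$.

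If $g>c$ somewhere on $P$, or $g<c$ somewhere on $Q$, then by (F3) the tile contains a local extremum of $g$. Otherwise, by convexity, the data error on $P\cup Q$ is at least

$$w\big(\max\{a-c,0\}^p+\max\{a+c,0\}^p\big)\ge2wa^p=\lambda .$$

Each tile thus contributes at least $\lambda$ to $E(f_x,g)$. By (9) and $w\ge4\alpha$,

$$m\le\alpha(2m/w+2)+\beta\le m/2+2\alpha+\beta .$$

This proves (8) and Theorem 3(a). ∎

### 4.3. Convex Priors with Several Minimizers

Some convex methods, such as total variation with an $\ell_1$ data term, have nonunique solutions. Let $\Pi:\mathbb R^\Omega\to[0,\infty)$ be any convex prior. The minimizers of $\|f-g\|_p^p+\Pi(g)$ form a nonempty compact convex set, and this set-valued map of $f$ has a closed graph. In each proof above, $\Phi$ is obtained by applying a linear map to the output. Kakutani's theorem can therefore replace Brouwer's in Lemma 4. All three lower bounds hold for such a method, provided the guarantee is required of every minimizer.

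## 5. CONCLUSIONS

For the energy of [1], and up to the additive terms stated above, continuity costs a factor 3 on long chains and a factor of order $\sqrt L$ on images. Classical filters attain both values. An extension of oscillation regularization to images that improves on this order must be discontinuous, however much computation it uses.

These are worst-case statements about the energy on real-valued inputs, and the bad input depends on the denoiser. They do not bound the restoration error under a noise model. We leave open whether the additive term in Theorem 1 can be removed, and the sharp factor in Theorem 2 when the number of extra extrema is even.

## 6. REFERENCES

[1] S. Gu, Y. Zheng, and C. Tomasi, "Oscillation regularization," in *ICASSP*, 2012.

[2] I. C. Demetriou, "Discrete piecewise monotonic approximation by a strictly convex distance function," *Math. Comp.*, vol. 64, pp. 157–180, 1995.

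[3] L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, pp. 259–268, 1992.

[4] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Ann. Statist.*, vol. 29, pp. 1–65, 2001.

[5] U. Bauer, A. Munk, H. Sieling, and M. Wardetzky, "Persistence barcodes versus Kolmogorov signatures: Detecting modes of one-dimensional signals," arXiv:1404.1214.

[6] U. Bauer, C. Lange, and M. Wardetzky, "Optimal topological simplification of discrete functions on surfaces," arXiv:1001.1269.

[7] C. Gray, F. Kammer, M. Löffler, and R. I. Silveira, "Removing local extrema from imprecise terrains," arXiv:1002.2580.

[8] P. C. Kainen, V. Kůrková, and A. Vogt, "Geometry and topology of continuous best and near best approximations," *J. Approx. Theory*, vol. 105, pp. 252–262, 2000.

[9] I. G. Tsar'kov, "Continuous ε-selection," *Sb. Math.*, vol. 207, no. 2, pp. 267–285, 2016.

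[10] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.

[11] F. Andreu, C. Ballester, V. Caselles, and J. M. Mazón, "Minimizing total variation flow," *Differential Integral Equations*, vol. 14, pp. 321–360, 2001.

[12] R. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, pp. 51–150, 1998.

[13] L. Vincent, "Morphological grayscale reconstruction in image analysis: Applications and efficient algorithms," *IEEE Trans. Image Process.*, vol. 2, no. 2, pp. 176–201, 1993.
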